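# The number of switches in the optimizer of a covariate-adjusted regimen-response curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing a kernel estimate of the covariate-adjusted regimen-response curve gives a linear treatment rule for each value $v$ of a continuous baseline covariate. We ask how many times this rule changes as $v$ varies. We answer the question for the inverse probability weighted curve with given weights and a triangular kernel of bandwidth $h$. First, when the true optimizer moves with $v$, the expected number of switches has exact order $h^{-1}\log n+(nh)^{1/3}$, for every fixed number of tailoring variables. Its minimum over the bandwidth is of order $(n\log n)^{1/4}$. Second, when the covariate is irrelevant, the order is still $h^{-1}\log n$, and these spurious switches occur at every scale up to that of the estimation error. Third, the inequality behind the upper bound shows that the exact maximizer of a Gaussian linear objective over any $N$ binary vectors is stable under perturbations of relative size $o(1/\log N)$. In particular, a random planar projection of a 0/1-polytope with $N$ vertices has at most $4\sqrt\pi\log N$ vertices on average, in every dimension.

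## 1. Introduction

Linear decision rules are attractive in personalized medicine because they can be written down and audited. They are commonly learned by maximizing a weighted estimate of the mean outcome (Zhang et al., 2012; Kitagawa and Tetenov, 2018; Athey and Wager, 2021). Ertefaie et al. (2023) made them more flexible by letting the coefficients depend on a baseline covariate $V$. They estimate the value of each rule given $V=v$, which they call the regimen-response curve, by kernel smoothing. They then optimize the curve separately in each stratum.

Existing theory for such optimizers concerns their accuracy. Ertefaie et al. (2023) give a rate of convergence at a fixed $v$, and Seo and Otsu (2018) extend the cube root theory of Kim and Pollard (1990) to kernel weighted criteria. What a clinician receives, however, is the whole fitted regimen. This is a list, with one rule for a first range of $v$, another for the next range, and so on. Whether the regimen is interpretable depends on the length of the list. To our knowledge, that length has not been studied.

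Sharp counts of this kind are known when the candidates are nested, as threshold rules are. Baxter (1961) showed that the convex hull of a planar random walk with $m$ steps has $2\sum_{k\le m}1/k$ edges on average. Isotonic estimators of a smooth, strictly increasing function have of order $n^{1/3}$ jumps (Meyer and Woodroofe, 2000; Groeneboom, 2011). These results use the ordering of the line, which is lost with two tailoring variables.

For general families of vectors in $\{0,1\}^m$, the bounds we know are polynomial. The isolation arguments of Mulmuley et al. (1987) and Beier and Vöcking (2006) lose a factor $m$. Devroye et al. (2013) bound the number of changes of a perturbed maximizer with a factor equal to the number of ones in a vector, up to logarithms. Black and Criado (2024), building on Kelner and Spielman (2006), bound the expected number of vertices of a random planar projection by $O(m)$. For linear rules, their perimeter argument can at best be refined to $O(m^{1/2})$. Caponnetto and Rakhlin (2006) show that empirical risk minimizers are close after a perturbation, but a count of switches requires them to be equal.

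We prove the following.

- The expected number of switches is at most of order $h^{-1}\log n+\lambda(nh)^{1/3}$, where $\lambda$ measures how fast the data distribution varies with $v$.
- It is at least of order $h^{-1}\log n$, even if the true optimizer is constant. If the true optimizer moves, it is also at least of order $(nh)^{1/3}$.
- For Gaussian scores with arbitrary means and any family of $N$ assignments, the surface on which the maximizer switches has Gaussian area at most $\sqrt2\log N$. This replaces $m$ by $\log N$ in the bound of Black and Criado, and the order is optimal.

Linear rules in $q$ variables have $\log N\le q\log(m+1)$. The logarithm in Baxter's formula therefore does not depend on nestedness, and its power does not grow with $q$.

## 2. Preliminaries

### 2.1 Notation and formulation

We observe $n$ independent copies $O_i$ of $O=(S,V,A,Y,\Delta^c)\sim P_0$. Here $S\in[0,1]^q$ contains the tailoring variables, $V\in[0,1]$ defines the strata, and $A\in\{0,1\}$ is the treatment. The follow-up time is $Y$, and $\Delta^c$ indicates that survival status at a fixed horizon $t$ is known. Let $G(a\mid S,V)$ be the conditional probability that $A=a$ and $\Delta^c=1$.

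The rules are indexed by $\theta\in\Theta\subset\mathbb R^q$. They have an intercept, and the last slope is normalized to one:
$$
d^\theta(s)=I\{\ell_\theta(s)>0\},\qquad \ell_\theta(s)=\theta_1+\theta_2s_1+\cdots+\theta_qs_{q-1}+s_q .
$$
The regimen-response curve $\Psi_0(v,\theta)$ is the probability of surviving beyond $t$ under $d^\theta$, given $V=v$. With $K(z)=(1-|z|)_+$ and $K_{h,v}=h^{-1}K\{(V-v)/h\}$, its smoothed version is $\Psi_{0h}(v,\theta)=P_0\{K_{h,v}\Psi_0(V,\theta)\}/P_0K_{h,v}$.

Fix $\gamma\in(0,1/2)$ and an open interval $\mathcal I\subset[\gamma,1-\gamma]$ of length $|\mathcal I|$. Write $n_h=nh$. Throughout,
$$
n\ge n_0,\qquad n^{\gamma-1}\le h\le h_0 .
$$
Unless stated otherwise, $n_0$, $h_0$, the positive constants $c$ and $C$, and the constants implied by $\asymp$ depend only on $q$ and $\gamma$.

### 2.2 Random linear objectives over binary vectors

Let $\mathcal X\subset\{0,1\}^m$ have $N$ elements. Let $w_1,\dots,w_m$ be independent, with fixed Borel densities $f_1,\dots,f_m$. The maximizer $\hat x=\hat x(w)$ of $\langle w,x\rangle$ over $\mathcal X$ is almost surely unique.

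For a pair $e=\{x,y\}\subset\mathcal X$, put $D_e=\{i:x_i\ne y_i\}$ and $k_e=|D_e|$. Let $F_e$ be the set of $w$ whose maximizers are exactly $x$ and $y$. Let $\mu_e$ be the measure on $F_e$ with density $k_e^{-1/2}\prod_jf_j(w_j)$ with respect to surface measure, and write $|\mu_e|$ for its mass.

Suppose that coordinate $i$ is not constant on $\mathcal X$. For almost every value of the other scores $w_{-i}$, there is a unique best vector with $i$th coordinate 0 and a unique best vector with $i$th coordinate 1. Call this pair $e_i$. Its second member is $\hat x$ if $w_i$ exceeds a threshold $\tau_i$, and its first member is $\hat x$ if $w_i<\tau_i$. Both $e_i$ and $\tau_i$ depend only on $w_{-i}$, as in the isolation lemma of Mulmuley et al. (1987).

If $i\in D_e$, then $F_e$ is the graph of $\tau_i$ over $\{w_{-i}:e_i=e\}$, with area element $k_e^{1/2}$. Hence, for every $\phi\ge0$ and every $i\in D_e$,
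$$
\int\phi\,d\mu_e=E\{I(e_i=e)\,f_i(\tau_i)\,\phi(\tau_i,w_{-i})\}. \tag{1}
$$
Sums involving $e_i$ will run over the nonconstant coordinates. For $\mathcal K\subset\mathbb R$, define
$$
\Lambda(\mathcal K)=\sum_{e:\,k_e\in\mathcal K}k_e^{1/2}|\mu_e|,\qquad \Lambda=\Lambda(\mathbb R),\qquad \Lambda'=\sum_ek_e|\mu_e|. \tag{2}
$$
Thus $\Lambda$ is the density weighted area of the surface on which $\hat x$ switches.

## 3. Switches of the estimated optimal rule

### 3.1 The estimator

We study the inverse probability weighted curve
$$
\hat\Psi_{nh}(v,\theta)=\frac1{P_nK_{h,v}}\,P_n\left\{\frac{K_{h,v}\,\Delta^c\,I(A=d^\theta)\,I(Y>t)}{G(A\mid S,V)}\right\}, \tag{3}
$$
where $P_n$ is the empirical measure and $G$ is given. Apart from cross-fitting and the estimation of $G$, the estimator in Section 3.3 of Ertefaie et al. (2023) equals (3) plus the empirical score $P_nD^\Psi_{CAR}$. Their undersmoothing criterion drives this score toward zero, and (3) is the case in which it is exactly zero.

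Put $B=(2A-1)\Delta^cI(Y>t)\in\{-1,0,1\}$, $g_1=1/G(1\mid\cdot)$ and $g_{-1}=1/G(0\mid\cdot)$. Since $I(A=d)=1-A+(2A-1)d$, maximizing (3) is the same as maximizing
$$
M_n(v,\theta)=\sum_{i=1}^nw_i(v)\,d^\theta(S_i),\qquad w_i(v)=B_i\,g_{B_i}(S_i,V_i)\,K\{(V_i-v)/h\},
$$
with $w_i=0$ if $B_i=0$. Let $\hat\Theta(v)$ be the set of maximizers in $\Theta$.

We define $R_n$ as the smallest number of discontinuities in $\mathcal I$ of a step function $\theta_{nh}$ with $\theta_{nh}(v)\in\hat\Theta(v)$ for all $v$. We define $R_n^*$ as the number of points of $\mathcal I$ at which $\hat\Theta$ is not locally constant. A rule that is optimal on an open interval is also optimal at its endpoints, so $R_n\le R_n^*$. Our upper bounds are for $R_n^*$ and our lower bounds are for $R_n$. They therefore cover every tie-breaking convention that depends only on $\hat\Theta(v)$.

Patient $i$ is *active* at $v$ if $B_i\neq0$ and $|V_i-v|<h$. Let $\mathcal A(v)$ be the set of active patients, and let $\mathcal X(v)\subset\{0,1\}^{\mathcal A(v)}$ be the set of assignments that the rules give them. We call $v$ a *crossing* if exactly two members of $\mathcal X(v)$ are optimal at $v$. Its *size* is the number of patients on which they differ.

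### 3.2 The challenge

The candidate assignments number up to order $n_h^q$, and many of them differ in only a few patients. Empirical process bounds control the distance between maximizers in nearby strata, but do not show that they coincide. The cube root limit does not resolve the matter either. It describes changes involving about $n_h^{2/3}$ patients, whereas the logarithmic term in the count comes from smaller changes.

### 3.3 The intuition

At a crossing of size $k$, the difference between the two objectives has slope of order $k^{1/2}/h$, plus a drift of order at most $\lambda k$. The rate of crossings is therefore governed by $\Lambda/h+\lambda\Lambda'$.

For Gaussian noise $\xi$ and any vector field $u$ on $\mathcal X$, integration by parts writes $E\langle\xi,u(\hat x)\rangle$ as a sum over the surfaces $F_e$. The choice $u(x)=x$ gives $\Lambda'$. This is the known formula for the degrees of freedom of a discontinuous estimator (Tibshirani, 2015; Mikkelsen and Hansen, 2018).

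To bound $\Lambda$, we need a short vector field that moves by at least $k^{-1/2}$ in each coordinate affected by a switch of size $k$. Our main observation, Lemma A.1, is that every family $\mathcal X$ has such a field with $\|u(x)\|^2=\log N$. The maximum of $N$ Gaussian variables with this variance is $O(\log N)$. For binary outcomes, the position of $V_i$ in the kernel window plays the role of the Gaussian noise.

## 4. Theoretical results

We use four assumptions.

**Assumption 1 (Positivity and variation in $v$).** For $b=\pm1$, the pair $(S,V)$ has a sub-density $p_b$ on the event $B=b$. The functions $p_b$ and $g_b$ take values in $[\gamma,1/\gamma]$ on $[0,1]^{q+1}$. They are continuously differentiable in $v$, with derivatives bounded in absolute value by $\lambda\le1/\gamma$.

This requires no smoothness in $s$. The case $\lambda=0$ describes an irrelevant, uniformly distributed $V$.

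**Assumption 2 (Rules).** The set $\Theta$ is open and lies in the ball of radius $1/\gamma$ about the origin. For each $\theta\in\Theta$, the hyperplane $\ell_\theta=0$ meets $[\gamma,1-\gamma]^q$.

This excludes rules that cut off only a small corner of the covariate space. Next put $M_h(v,\theta)=n_h^{-1}EM_n(v,\theta)$. Under the usual identification conditions, $M_h$ equals $(P_0K_{h,v})\Psi_{0h}$ up to a term free of $\theta$. Let $\iota=(1,0,\dots,0)^\top$.

**Assumption 3 (Curvature).** For each $v\in\mathcal I$, the set $\Theta$ contains the ball of radius $\gamma$ about a point $\theta_{0h}(v)$ such that:

(a) $M_h\{v,\theta_{0h}(v)\}-M_h(v,\theta)\ge\gamma\|\theta-\theta_{0h}(v)\|^2$ for all $\theta\in\Theta$;

(b) $2M_h(v,\theta)-M_h(v,\theta+\delta\iota)-M_h(v,\theta-\delta\iota)\le\delta^2/\gamma$ whenever $\|\theta-\theta_{0h}(v)\|\le\gamma/2$ and $0<\delta<\gamma/2$.

These are the usual conditions of cube root asymptotics. They describe a well separated interior maximum whose Hessian is bounded and nonsingular.

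**Assumption 4 (A moving optimizer).** We have $|\mathcal I|\ge\gamma$, and $\|\theta_{0h}(v)-\theta_{0h}(v')\|\ge\gamma|v-v'|$ for $v,v'\in\mathcal I$.

Assumption 4 says that $V$ does modify the best rule. The first theorem needs none of the assumptions.

**Theorem 4.1.** *Let $\mathcal X\subset\{0,1\}^m$ have $N\ge2$ elements, let $b\in\mathbb R^m$, and let $Z$ and $Z'$ be independent standard Gaussian vectors.*

*(a) The set of $z$ for which $\langle b+z,x\rangle$ has more than one maximizer in $\mathcal X$ has standard Gaussian surface area at most $\sqrt2\log N$.*

*(b) For $0\le\varphi\le\pi/2$,*
$$
\Pr\{\hat x(b+Z)\ne\hat x(b+Z\cos\varphi+Z'\sin\varphi)\}\le2\pi^{-1/2}\varphi\log N .
$$

*(c) For $m\ge2$, the projection of the convex hull of $\mathcal X$ on a uniformly random plane has at most $4\sqrt\pi\log N$ vertices in expectation.*

The order cannot be improved. A $k$-dimensional face of the cube has $N=2^k$, and its projection has $2k$ vertices. For threshold rules, Baxter's formula gives about $2\log N$. Part (b) concerns exact equality, so that no patient's treatment changes, and it needs no margin or curvature condition.

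**Theorem 4.2.** *Under Assumptions 1 and 2,*
$$
ER_n^*\le C|\mathcal I|\{h^{-1}\log n+\lambda(nh)^{1/2}\}.
$$
*If Assumption 3 also holds, then $(nh)^{1/2}$ can be replaced by $(nh)^{1/3}$.*

The interval may be arbitrarily short. If $nh^3\le1$, for instance, two strata at distance $o(h/\log n)$ have the same set of estimated optimal rules with probability tending to one.

**Theorem 4.3.** *Suppose that Assumptions 1–3 hold, and let $0\le\alpha<\beta\le2/3$. The expected number of crossings in $\mathcal I$ with size in $[(nh)^\alpha,(nh)^\beta]$ is at least $c|\mathcal I|h^{-1}\log n$, where $c$ and $n_0$ may also depend on $\alpha$ and $\beta$. In particular, $ER_n\ge c|\mathcal I|h^{-1}\log n$.*

The logarithm is thus not an artifact of switches that affect one or two patients. Every range of exponents below $2/3$ contributes to it.

**Theorem 4.4.** *Suppose that Assumptions 1–3 hold.*

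*(a) If $\lambda^3nh^4\le\log^3n$, and in particular if $\lambda=0$, then $ER_n\asymp ER_n^*\asymp|\mathcal I|h^{-1}\log n$.*

*(b) If Assumption 4 holds, then*
$$
ER_n\asymp ER_n^*\asymp\frac{\log n}{h}+(nh)^{1/3}.
$$

Below the bandwidth $n^{-1/4}(\log n)^{3/4}$, the number of switches has the same order whether or not $V$ is relevant. A fitted rule that changes often with $v$ is therefore not, by itself, evidence of effect modification.

**Remark 1 (The most parsimonious bandwidth).** The expression in Theorem 4.4(b) is smallest at $h\asymp n^{-1/4}(\log n)^{3/4}$, where it has order $(n\log n)^{1/4}$. Beyond that point, more smoothing produces more switches, because the estimator tracks the moving optimizer in finer steps.

**Remark 2 (General classes).** With binary outcomes, the analogue of Theorem 4.1 fails for general classes of rules. The class $\{I(S=s):s\in[0,1]^q\}$ has Vapnik–Chervonenkis (VC) dimension one. With constant weights, its optimizer treats the active patient with $B_i=1$ whose $V_i$ is closest to $v$, and so it switches of order $n$ times. The proof of Theorem 4.2 must therefore use the geometry of linear rules.

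## 5. A worked example

Let $(S,V)$ be uniform, let $\Pr(A=1\mid S,V)=1/2$, and suppose that there is no censoring. For a fixed $|\kappa|\le1/3$, take
$$
\Pr(Y>t\mid A,S,V)=\tfrac12+\tfrac14(2A-1)\{S_q-\psi(V)\},\qquad\psi(v)=\tfrac12+\kappa(v-\tfrac12).
$$
Write $\tilde s=(s_1,\dots,s_{q-1})$, and let $c_\theta(\tilde s)=s_q-\ell_\theta(s)$ be the cutoff of the rule. Let $\Theta$ consist of the $\theta$ for which $1/4<c_\theta<3/4$ on $[0,1]^{q-1}$. Direct integration gives
$$
M_h(v,\theta)=\tfrac14\{1-\psi(v)\}^2-\tfrac14\int\{c_\theta(\tilde s)-\psi(v)\}^2\,d\tilde s .
$$
For a fixed $\mathcal I$ and small $\gamma$, Assumptions 1–3 hold with $\lambda=|\kappa|/8$ and $\theta_{0h}(v)=-\psi(v)\iota$. Assumption 4 holds if $\kappa\ne0$. Theorem 4.4 gives the following orders for $ER_n$, for every $q$.

| Bandwidth | $V$ irrelevant ($\kappa=0$) | $V$ relevant ($\kappa\ne0$) |
|---|---|---|
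| small and fixed | $\log n$ | $n^{1/3}$ |
| $n^{-1/5}$ | $n^{1/5}\log n$ | $n^{4/15}$ |
| $n^{-1/4}(\log n)^{3/4}$ | $(n\log n)^{1/4}$ | $(n\log n)^{1/4}$ |
| $n^{-1/3}$ | $n^{1/3}\log n$ | $n^{1/3}\log n$ |

The last row is the bandwidth rate used in the simulations of Ertefaie et al. (2023).

## 6. Concluding remarks

### 6.1 Shorter regimens

Suppose that $\theta_{0h}$ is Lipschitz. One can maximize the curve only on a grid of spacing $(nh)^{-1/3}$ and use the rule at the nearest grid point. By Lemma S2, this retains the error bound $O\{(nh)^{-1/3}\}$ for $\theta_{0h}$. Under Assumption 4, the argument of Section S6 shows that this accuracy requires of order $(nh)^{1/3}$ rules. The second term of Theorem 4.4(b) is thus a necessary cost, while the first comes from exact maximization in every stratum.

### 6.2 Estimated weights and other kernels

The proofs do not use that $G$ is the true mechanism. They apply conditionally to weights fitted on an independent sample, provided that the assumptions hold for the fitted $g_b$ and the resulting $M_h$. They do not cover weights fitted on the same sample, or a highly adaptive lasso fit whose score is only approximately zero. The triangular kernel gives piecewise linear paths and bounded score densities. Kernels with a smooth peak would need a further argument.

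### 6.3 Several stratifying covariates

When $V$ has dimension $r$, the fitted regimen partitions the covariate space into cells. It would be interesting to know whether an irrelevant $V$ produces of order $(h^{-1}\log n)^r$ cells. The corresponding geometric question is whether projections on $r+1$ dimensions in Theorem 4.1(c) have $O\{(\log N)^r\}$ vertices.

## Appendix A. Key lemmas

**Lemma A.1 (Weights).** *Let $\mathcal X\subset\{0,1\}^m$ have $N$ elements. There are numbers $a_i(x)\ge0$ such that, for all $x,y\in\mathcal X$,*
$$
\sum_{i=1}^ma_i(x)=\log N,\qquad a_i(x)+a_i(y)\ge\frac1{\|x-y\|_1}\quad\text{whenever }x_i\ne y_i .
$$

**Lemma A.2 (Area of the switching surface).** *In the setting of Section 2.2, let $\xi_i=\xi_i(w_i)$ and functions $\rho_i\ge0$ satisfy*
$$
Ee^{s\xi_i}\le e^{s^2/2},\qquad E\{\xi_iI(w_i>s)\}\ge\rho_i(s)f_i(s)\qquad(s\in\mathbb R).
$$
*Put $\rho_e(w)=\sum_{i\in D_e}\rho_i(w_i)$. Then*
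$$
\sum_ek_e^{-1/2}\int\rho_e\,d\mu_e\le\sqrt2\log N,\qquad\sum_e\int\rho_e\,d\mu_e\le E\langle\xi,\hat x\rangle .
$$

Let $\mathcal F_v$ be the $\sigma$-field generated by $\mathcal A(v)$ and all the pairs $(S_i,B_i)$.

**Lemma A.3 (Counting crossings).** *Suppose that Assumption 1 holds.*

*(a) Almost surely, every point of $\mathcal I$ at which $\hat\Theta$ is not locally constant is either a crossing or a point $V_i\pm h$ with $B_i\ne0$. At a crossing, the sets of maximizers immediately to the left and to the right are disjoint. At a point $v=V_i\pm h$ with $B_i\ne0$, the optimal member of $\mathcal X(v)$ is unique.*

*(b) Fix $v\in\mathcal I$. Given $\mathcal F_v$, the scores $w_i(v)$, $i\in\mathcal A(v)$, are independent. The density $f_i$ of $w_i(v)$ lies in $[c,C]$ on the open interval $U_i(v)$ with endpoints $0$ and $B_ig_{B_i}(S_i,v)$, and vanishes elsewhere.*

*(c) Define $\Lambda_v(\mathcal K)$, $\Lambda_v$ and $\Lambda_v'$ by (2), using $\mathcal X(v)$ and these densities. The number $Q_n(\mathcal K)$ of crossings in $\mathcal I$ with size in $\mathcal K$ satisfies*
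$$
\frac ch\int_{\mathcal I}E\Lambda_v(\mathcal K)\,dv\le EQ_n(\mathcal K)\le C\int_{\mathcal I}\left(\frac{E\Lambda_v}h+\lambda E\Lambda'_v\right)dv .
$$

## References

Athey, S. and Wager, S. (2021). Policy learning with observational data. *Econometrica* 89, 133–161.

Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields.* Wiley.

Baxter, G. (1961). A combinatorial lemma for complex numbers. *Ann. Math. Statist.* 32, 901–904.

Beier, R. and Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35, 855–881.

Black, A. E. and Criado, F. (2024). Random shadows of fixed polytopes. arXiv:2406.06936.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 323–375.

Caponnetto, A. and Rakhlin, A. (2006). Stability properties of empirical risk minimization over Donsker classes. *J. Mach. Learn. Res.* 7, 2565–2583.

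Devroye, L., Lugosi, G. and Neu, G. (2013). Prediction by random-walk perturbation. arXiv:1302.5797.

Ertefaie, A., Duttweiler, L., Johnson, B. A. and van der Laan, M. J. (2023). Nonparametric estimation of a covariate-adjusted counterfactual treatment regimen response curve. arXiv:2309.16099.

Groeneboom, P. (2011). Vertices of the least concave majorant of Brownian motion with parabolic drift. *Electron. J. Probab.* 16.

Kelner, J. A. and Spielman, D. A. (2006). A randomized polynomial-time simplex algorithm for linear programming. *Proc. 38th ACM Symposium on Theory of Computing.*

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18, 191–219.

Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica* 86, 591–616.

Ledoux, M. (1994). Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bull. Sci. Math.* 118, 485–510.

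Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* 28, 1083–1104.

Mikkelsen, F. R. and Hansen, N. R. (2018). Degrees of freedom for piecewise Lipschitz estimators. *Ann. Inst. Henri Poincaré Probab. Stat.* 54, 819–841.

Mulmuley, K., Vazirani, U. V. and Vazirani, V. V. (1987). Matching is as easy as matrix inversion. *Combinatorica* 7, 105–113.

Seo, M. H. and Otsu, T. (2018). Local M-estimation with discontinuous criterion for dependent and limited observations. *Ann. Statist.* 46, 344–369.

Tibshirani, R. J. (2015). Degrees of freedom and model search. *Statist. Sinica* 25, 1265–1296.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Zhang, B., Tsiatis, A. A., Laber, E. B. and Davidian, M. (2012). A robust method for estimating optimal treatment regimes. *Biometrics* 68, 1010–1018.

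---

# Supplement

## S1. Proofs of Lemmas A.1, A.2 and A.3

**Proof of Lemma A.1.** For $x\in\mathcal X$ and $\beta\ge0$, define a probability distribution on $\mathcal X$ by
$$
\pi_{x,\beta}(z)=\frac{e^{-\beta\|z-x\|_1}}{Z_x(\beta)},\qquad Z_x(\beta)=\sum_{z\in\mathcal X}e^{-\beta\|z-x\|_1}.
$$
Set
$$
a_i(x)=\int_0^\infty\pi_{x,\beta}(z_i\ne x_i)\,d\beta .
$$
We have $\sum_i\pi_{x,\beta}(z_i\ne x_i)=-\partial_\beta\log Z_x(\beta)$. Since $Z_x(0)=N$ and $Z_x(\infty)=1$, it follows that $\sum_ia_i(x)=\log N$.

Now let $x_i\ne y_i$ and $k=\|x-y\|_1$. Fix $\beta$ and assume, by symmetry, that $Z_y(\beta)\le Z_x(\beta)$. The triangle inequality gives $\pi_{y,\beta}\ge e^{-\beta k}\pi_{x,\beta}$. The events $z_i\ne y_i$ and $z_i=x_i$ are the same, so
$$
\pi_{x,\beta}(z_i\ne x_i)+\pi_{y,\beta}(z_i\ne y_i)\ge\pi_{x,\beta}(z_i\ne x_i)+e^{-\beta k}\pi_{x,\beta}(z_i=x_i)\ge e^{-\beta k}.
$$
Integrating over $\beta$ gives $a_i(x)+a_i(y)\ge1/k$. ∎

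**Proof of Lemma A.2.** The first hypothesis implies $E\xi_i=0$. Let $u:\mathcal X\to\mathbb R^m$ satisfy $u_i(y)\ge u_i(x)$ whenever $x_i=0$ and $y_i=1$.

If coordinate $i$ is constant on $\mathcal X$, then $\hat x$ does not depend on $w_i$, and $E\{\xi_iu_i(\hat x)\}=0$. Otherwise, condition on $w_{-i}$ and write $e_i=\{x,y\}$ with $x_i=0$. Then
$$
u_i(\hat x)=u_i(x)+\{u_i(y)-u_i(x)\}I(w_i>\tau_i),
$$
so that $E\{\xi_iu_i(\hat x)\mid w_{-i}\}\ge\{u_i(y)-u_i(x)\}\rho_i(\tau_i)f_i(\tau_i)$. By (1),
$$
E\langle\xi,u(\hat x)\rangle\ge\sum_{e=\{x,y\}}\ \sum_{i\in D_e}|u_i(x)-u_i(y)|\int\rho_i(w_i)\,d\mu_e . \tag{S1}
$$
The choice $u(x)=x$ gives the second assertion.

For the first, take $u_i(x)=(2x_i-1)a_i(x)^{1/2}$. For $i\in D_e$, Lemma A.1 gives
$$
|u_i(x)-u_i(y)|=a_i(x)^{1/2}+a_i(y)^{1/2}\ge k_e^{-1/2}.
$$
Each $\langle\xi,u(x)\rangle$ is sub-Gaussian with variance proxy $\|u(x)\|^2=\log N$. The left side of (S1) is therefore at most $E\max_x\langle\xi,u(x)\rangle\le\sqrt2\log N$. ∎

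**Proof of Lemma A.3.** Condition on all the pairs $(S_i,B_i)$ and discard the patients with $B_i=0$. The remaining $V_i$ are independent, with densities $\pi_i$ proportional to $p_{B_i}(S_i,\cdot)$. Write $\bar g_i=g_{B_i}(S_i,\cdot)$ and $w_i(v)=\omega_i(V_i,v)$. For $0<|z-v|<h$,
$$
\partial_v\omega_i(z,v)=\operatorname{sign}(z-v)\,B_i\bar g_i(z)/h,\qquad\partial_z\omega_i(z,v)=-\partial_v\omega_i(z,v)+O(\lambda).
$$
For small $h_0$, the function $\omega_i(\cdot,v)$ is thus strictly monotone on each half of the window.

*Part (a).* The paths $w_i$ are piecewise linear. Their knots $V_i$ and $V_i\pm h$ are almost surely distinct. For a nonzero integer vector $\nu$, call $v$ a *zero of $\nu$* if $\nu$ is supported in $\mathcal A(v)$ and $\langle w(v),\nu\rangle=0$. If $\nu_j\ne0$, a point that does not depend on $V_j$ is almost surely not a zero of $\nu$, because $\omega_j(\cdot,v)$ is at most two-to-one on the window. Almost surely, the following three statements hold.

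1. No knot is a zero of any $\nu$. Indeed, a vector supported on one patient has no zeros. Any other vector involves a patient on whom the knot does not depend.

2. Each $\nu$ has finitely many zeros, and $\langle w(\cdot),\nu\rangle$ has nonzero slope at each of them. Otherwise this function would vanish between two consecutive knots. At most one patient leaves the active set at the second knot, so that knot would be a zero of a nonzero restriction of $\nu$.

3. Two linearly independent vectors $\nu,\nu'\in\{0,\pm1\}^n$ have no common zero. To see this, choose $j$ with $\nu_j\ne0$. A common zero is a zero of $\nu'-\nu'_j\nu_j\nu$. The zeros of this vector are finite in number and do not depend on $V_j$.

Three distinct binary vectors are affinely independent. Hence at most two members of $\mathcal X(v)$ are optimal at any $v$. When two are optimal, $v$ is not a knot and their objectives cross. When one is optimal and $\mathcal A$ is locally constant, $\hat\Theta$ is locally constant. This proves (a).

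*Part (b).* Given $\mathcal F_v$, the active $V_i$ are independent, with densities $\{1+O(\lambda h)\}/(2h)$ on the window. Each $s\in U_i(v)$ has two preimages $z_i^-<v<z_i^+$ under $\omega_i(\cdot,v)$. They contribute
$$
f_i^\pm(s)=\frac{\pi_i(z_i^\pm)}{\Pr\{i\in\mathcal A(v)\mid S_i,B_i\}\,|\partial_z\omega_i(z_i^\pm,v)|}=\frac{1+O(\lambda h)}{2\bar g_i(v)} \tag{S2}
$$
to the density $f_i=f_i^++f_i^-$. We set $f_i^\pm=0$ outside $U_i(v)$.

*Part (c).* Given $\mathcal F_v$ and $w=w(v)$, the slopes $\dot w_i$ are independent. They take the values $\pm B_i\bar g_i(z_i^\pm)/h$ with probabilities $f_i^\pm/f_i$. Each is bounded by $C/h$, and has mean $O(\lambda)$ and variance at least $c/h^2$. For $e=\{x,y\}$, let $\sigma_e(w)$ be the expectation of $|\langle\dot w,x-y\rangle|$ under this law. Then
$$
c\,k_e^{1/2}/h\le\sigma_e(w)\le C(k_e^{1/2}/h+\lambda k_e). \tag{S3}
$$
The upper bound follows from the mean and variance. For the lower bound, put $X=\langle\dot w,x-y\rangle$ and $\bar X=X-EX$. Then $2E|X|\ge E|\bar X|\ge(E\bar X^2)^{3/2}/(E\bar X^4)^{1/2}$, and $E\bar X^4\le Ck_e^2/h^4$.

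It remains to prove a formula of Rice type (cf. Azaïs and Wschebor, 2009):
$$
EQ_n(\mathcal K)=\int_{\mathcal I}E\sum_{e:\,k_e\in\mathcal K}\int\sigma_e\,d\mu_e\,dv . \tag{S4}
$$
Share each crossing of size $k\in\mathcal K$ equally among the $k$ patients it reassigns. Fix a patient $i$ on whom the rules do not all agree, and condition also on $V_j$ for $j\ne i$.

Define $\tau_i(v)$ and $e_i(v)=\{x,y\}$, with $x_i=0$, for the set of patients $\mathcal A(v)\cup\{i\}$. They do not depend on $V_i$. The threshold $\tau_i(v)$ is a difference of two maxima, so it is defined and continuous for all $v$. Outside a finite set, $e_i(v)$ is well defined and locally constant, and $\tau_i$ is locally linear. Almost surely, no crossing that reassigns $i$ lies in this finite set.

The crossings that reassign $i$ are the solutions of $\omega_i(V_i,v)=\tau_i(v)$ with $|V_i-v|<h$. Almost surely they are the solutions of $V_i=\zeta^\pm(v)$, where $\zeta^\pm(v)$ are the two preimages of $\tau_i(v)$, defined when $\tau_i(v)\in U_i(v)$. Implicit differentiation gives
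$$
\left|\frac{d\zeta^\pm}{dv}\right|=\frac{|\langle\dot w,y-x\rangle|}{|\partial_z\omega_i(\zeta^\pm,v)|},
$$
where $\dot w_i$ is evaluated at $V_i=\zeta^\pm(v)$.

Apply the change of variables formula, with multiplicities, to the integral over $V_i$. By (S2), the expected share of patient $i$ is
$$
\int_{\mathcal I}\Pr\{i\in\mathcal A(v)\mid S_i,B_i\}\,\frac{I(k_{e_i}\in\mathcal K)}{k_{e_i}}\sum_\pm f_i^\pm(\tau_i)\,|\langle\dot w,y-x\rangle|\,dv .
$$
Now take expectations at a fixed $v$. The first factor may be replaced by $I\{i\in\mathcal A(v)\}$, because the others do not depend on $V_i$. Given $\mathcal F_v$ and $w_{-i}$, the sum over $\pm$ has expectation $f_i(\tau_i)\sigma_{e_i}(\tau_i,w_{-i})$. Apply (1) and sum over $i$, which cancels the factor $1/k_e$. This gives (S4), and (c) follows from (S3). ∎

## S2. Other lemmas

Since $\Theta$ is open, every $d^\theta$ is a pointwise limit of rules with rational parameters tending to $\theta$. These are obtained by lowering the intercept slightly and then rounding. Thus the suprema below are measurable, and every assignment of finitely many patients is realized by a rational $\theta$.

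We use two standard facts about a pointwise measurable class $\mathcal C$ of sets of finite VC dimension. Their constants depend only on that dimension.

**(F1)** With probability at least $1-n^{-4}$, every $H\in\mathcal C$ satisfies $P_nH\le2P_0H+C\log n/n$ and $P_0H\le2P_nH+C\log n/n$ (Boucheron et al., 2005, Theorem 5.1).

**(F2)** Fix a function $\chi$ and a set $H_0$. If the functions $\phi=\chi\,(I_H-I_{H_0})$, $H\in\mathcal C$, have envelope $\Phi$, then $E\sup_\phi|n(P_n-P_0)\phi|^2\le CnP_0\Phi^2$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

We also note that
$$
d^\theta(s)\ne d^{\theta'}(s)\quad\text{implies}\quad|\ell_\theta(s)|\le q^{1/2}\|\theta-\theta'\|. \tag{S5}
$$

**Lemma S1.** *Suppose that Assumptions 1 and 2 hold, and fix $v\in\mathcal I$. There is an event $\Omega_v\in\mathcal F_v$, of probability at least $1-n^{-4}$, on which the following hold for all $\theta,\theta'\in\Theta$, $\delta>0$, $x\in\mathcal X(v)$ and $k\ge1$.*

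*(a) At most $C(n_h\delta+\log n)$ active patients have $|\ell_\theta(S_i)|\le\delta$.*

*(b) The rules $d^\theta$ and $d^{\theta'}$ disagree on at least $cn_h\|\theta-\theta'\|-C\log n$ active patients.*

*(c) At most $C(k+\log n)$ active patients $i$ have $y_i\ne x_i$ for some $y\in\mathcal X(v)$ with $\|x-y\|_1\le k$.*

*Proof.* The slab $|\ell_\theta|\le\delta$ has volume at most $2\delta$ in the cube. To bound a disagreement set from below, choose $s^0\in[\gamma,1-\gamma]^q$ with $\ell_\theta(s^0)=0$. If $\|\tilde s-\tilde s^0\|\le\gamma^2/2$, the cutoff $c_\theta(\tilde s)=s_q-\ell_\theta(s)$ lies in $[\gamma/2,1-\gamma/2]$. The two rules then disagree on an interval of values of $s_q$ of length at least
$$
\min\{\gamma/2,|c_\theta(\tilde s)-c_{\theta'}(\tilde s)|\}\ge c\,|c_\theta(\tilde s)-c_{\theta'}(\tilde s)| .
$$
Integrate over this ball of values of $\tilde s$. By equivalence of norms on affine functions, the disagreement set has volume at least $c\|\theta-\theta'\|$.

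The probability that a patient is active and has $S$ in a given set is comparable to $h$ times the volume of the set. Parts (a) and (b) therefore follow from (F1). For (c), let $\theta$ realize $x$ and $\theta'$ realize $y$. Part (b) gives $\|\theta-\theta'\|\le C(k+\log n)/n_h$, and the claim follows from (S5) and (a). ∎

The next lemma is the peeling argument of Kim and Pollard (1990), in expectation.

**Lemma S2.** *Suppose that Assumptions 1–3 hold. Fix $v\in\mathcal I$ and write $\theta_{0h}=\theta_{0h}(v)$. Let $\chi_i=\chi(O_i)$ satisfy $|\chi_i|\le(1+1/\gamma)I\{i\in\mathcal A(v)\}$. Put $X(\theta)=\sum_i\chi_i\{d^\theta(S_i)-d^{\theta_{0h}}(S_i)\}$. Then*
$$
E\sup_{\theta\in\Theta}\left\{X(\theta)-EX(\theta)-\tfrac12\gamma n_h\|\theta-\theta_{0h}\|^2\right\}\le Cn_h^{1/3}. \tag{S6}
$$
*Consequently,*
$$
E\sup_{\theta\in\hat\Theta(v)}\|\theta-\theta_{0h}\|^2\le Cn_h^{-2/3}. \tag{S7}
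$$

*Proof.* Let $r_j=2^jn_h^{-1/3}$, and let $\Xi_j$ be the supremum of $|X-EX|$ over $\|\theta-\theta_{0h}\|<r_j$. By (S5) and (F2), $E\Xi_j^2\le Cn_hr_j$. The supremum in (S6) is at most
$$
\Xi_0+\sum_{j\ge1}\left(\Xi_j-\tfrac12\gamma n_hr_{j-1}^2\right)_+ .
$$
Since $(a-b)_+\le a^2/(4b)$, its expectation is at most $Cn_h^{1/3}+C\sum_jr_j^{-1}\le Cn_h^{1/3}$.

Now take $\chi_i=w_i(v)$. Then $X(\theta)\ge0$ on $\hat\Theta(v)$, and $EX(\theta)\le-\gamma n_h\|\theta-\theta_{0h}\|^2$ for every $\theta$. Hence (S7) follows from (S6). ∎

## S3. Proof of Theorem 4.1: Gaussian scores

Take $w=b+Z$ and $\xi=Z$. Then $E\{\xi_iI(w_i>s)\}=f_i(s)$, so Lemma A.2 with $\rho_i=1$ gives $\Lambda\le\sqrt2\log N$. The set with three or more maximizers lies in finitely many affine subspaces of codimension two. Hence $\Lambda$ is the area in (a).

Ledoux (1994) shows that a set $H$ with piecewise smooth boundary satisfies
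$$
\Pr(Z\in H,\ Z\cos\varphi+Z'\sin\varphi\notin H)\le\frac{\varphi}{\sqrt{2\pi}}\times(\text{Gaussian surface area of }\partial H).
$$
Sum this over the polyhedra $H=\{z:\hat x(b+z)=x\}$, $x\in\mathcal X$. Each $F_e$ is counted twice, which gives (b).

The projection in (c) is linearly equivalent to the image of the polytope under $x\mapsto(\langle Z,x\rangle,\langle Z',x\rangle)$. Its number of vertices is the number of changes of $\hat x(Z\cos\varphi+Z'\sin\varphi)$ as $\varphi$ goes around the circle. On a grid of $L\ge4$ equally spaced angles, (b) bounds the expected number of changes by
$$
L\cdot2\pi^{-1/2}(2\pi/L)\log N=4\sqrt\pi\log N .
$$
Let $L\to\infty$ and apply Fatou's lemma. ∎

## S4. Proof of Theorem 4.2: The upper bound

### S4.1 The area of the switching surface

Fix $v\in\mathcal I$ and condition on $\mathcal F_v$. By Sauer's lemma, $N=|\mathcal X(v)|\le(n+1)^q$.

For an active patient, let $\xi_i=\pm1$ according as $w_i$ is above or below its conditional median. Let $\eta_i(s)$ indicate that $s$ lies between the $1/8$ and $7/8$ quantiles of $w_i$. If $W_i$ denotes the conditional distribution function of $w_i$, then
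$$
E\{\xi_iI(w_i>s)\mid\mathcal F_v\}=\min\{W_i(s),1-W_i(s)\}\ge\eta_i(s)/8\ge c\,\eta_i(s)f_i(s).
$$
So Lemma A.2 applies with $\rho_i=c\eta_i$.

Call a point $w\in F_e$ *regular* if $\sum_{j\in D_e}\eta_j(w_j)\ge k_e/2$. By Lemma A.2, regular points contribute at most $C\log n$ to $\Lambda_v$, and at most $CE(\langle\xi,\hat x\rangle\mid\mathcal F_v)$ to $\Lambda_v'$.

By (1) and the bound $f_i\le C$, the other points contribute to either quantity at most
$$
\sum_ek_e\,\mu_e(\text{not regular})\le C\,E\left[\#\Big\{i:\sum_{j\in D_{e_i}\setminus\{i\}}\eta_j(w_j)<k_{e_i}/2\Big\}\,\Big|\,\mathcal F_v\right]. \tag{S8}
$$
The $\eta_j(w_j)$ are independent Bernoulli variables with mean $3/4$. Fix a pair $e$ with $k_e\ge8$ and an index $i\in D_e$. By Hoeffding's inequality, the probability that $\sum_{j\in D_e\setminus\{i\}}\eta_j(w_j)<k_e/2$ is at most $\exp(-k_e/32)$.

Take a union bound over the at most $nN^2$ choices of $(e,i)$. With conditional probability at least $1-n^{-4}$, every index counted in (S8) has $k_{e_i}\le C\log n$. Every pair $e_i$ contains the same vector $\hat x$. On $\Omega_v$, Lemma S1(c) therefore shows that there are at most $C\log n$ such indices. On the exceptional events the count is at most $n$. We conclude that
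$$
E\Lambda_v\le C\log n,\qquad E\Lambda_v'\le C\log n+CE\langle\xi,\hat x\rangle . \tag{S9}
$$

### S4.2 The drift term

Set $\xi_i=0$ for inactive patients. Then $\xi_i$ is a fixed function of $O_i$, and $E(\xi_i\mid S_i)=0$. By (F2),
$$
E\langle\xi,\hat x\rangle\le E\sup_\theta\sum_i\xi_id^\theta(S_i)\le Cn_h^{1/2}.
$$

Under Assumption 3, let $x^0$ be the assignment made by $\theta_{0h}(v)$. We have $E\langle\xi,x^0\rangle=0$ and $\langle w,\hat x-x^0\rangle\ge0$. Define $X(\theta)$ as in Lemma S2 with $\chi_i=\xi_i+w_i$, so that $EX(\theta)\le-\gamma n_h\|\theta-\theta_{0h}\|^2$. Then (S6) gives
$$
E\langle\xi,\hat x\rangle\le E\langle\xi+w,\hat x-x^0\rangle\le E\sup_\theta X(\theta)\le Cn_h^{1/3}.
$$
Together with (S9) and Lemma A.3(c), this proves both bounds of the theorem for the number of crossings.

### S4.3 Patients entering or leaving the window

Let $v=V_i+h\in\mathcal I$ with $B_i\ne0$. The case $v=V_i-h$ is the same. By Lemma A.3(a), all members of $\hat\Theta(v)$ agree on $\mathcal A(v)$. For $v'$ near $v$, we have $\hat\Theta(v')\subset\hat\Theta(v)$ and $\mathcal A(v')\subset\mathcal A(v)\cup\{i\}$. Thus $\hat\Theta$ is locally constant at $v$ unless two of its members disagree at $S_i$.

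For a fixed $v$, let $H_v\subset[0,1]^q$ be the set on which the maximizers computed from the other $n-1$ patients do not all agree. Almost surely, these maximizers agree on all of those patients who are active. By Lemma S1(b), they have diameter at most $C\log n/n_h$, with probability at least $1-(n-1)^{-4}$. By (S5), the expected volume of $H_v$ is at most $C\log n/n_h$.

Since $O_i$ is independent of the other observations and $p_{\pm1}\le1/\gamma$,
$$
\Pr(B_i\ne0,\ V_i+h\in\mathcal I,\ S_i\in H_{V_i+h})\le C|\mathcal I|\log n/n_h .
$$
Summing over $i$ gives $C|\mathcal I|h^{-1}\log n$. By Lemma A.3(a), we have now accounted for every point counted by $R_n^*$. ∎

## S5. Proof of Theorem 4.3: Switches at every scale

Put $\mathcal K=[n_h^\alpha,n_h^\beta]$. By Lemma A.3(a), $R_n\ge Q_n(\mathcal K)$. By Lemma A.3(c), it suffices to show that $E\Lambda_v(\mathcal K)\ge c\log n$ for each $v\in\mathcal I$. We fix $v$ and drop it from the arguments of $w_i$, $M_n$ and $M_h$.

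### S5.1 A multiscale statistic

Let $\varsigma=(\beta-\alpha)/3$ and $J=\lfloor\varsigma\log_2n_h\rfloor$, so that $J\asymp\log n$. For $0\le j\le J$, put
$$
m_j=2^jn_h^{\alpha+\varsigma},\qquad\delta_j=m_j/n_h .
$$
Then $m_0/\log n\to\infty$ and $m_J\le n_h^{\beta-\varsigma}$. Let $\mathcal B$ be the open ball of radius $\gamma/2$ about $\theta_{0h}(v)$. For $\theta\in\mathcal B$, define
$$
u(s,\theta)=\sum_{j=1}^Jm_j^{-1/2}\{2d^\theta(s)-d^{\theta+\delta_j\iota}(s)-d^{\theta-\delta_j\iota}(s)\},
$$
and put $u(s,\theta)=0$ for other $\theta$. The expression in braces is $1$ if $0<\ell_\theta(s)\le\delta_j$, is $-1$ if $-\delta_j<\ell_\theta(s)\le0$, and is zero otherwise. For $\theta\in\mathcal B$,
$$
\sum_iw_iu(S_i,\theta)=\sum_{j=1}^JT_j(\theta),\qquad T_j(\theta)=m_j^{-1/2}\{2M_n(\theta)-M_n(\theta+\delta_j\iota)-M_n(\theta-\delta_j\iota)\}.
$$
Enumerate the rational points of $\Theta$. Let $\vartheta(x)$ be the first one that realizes $x\in\mathcal X(v)$. Then $\hat\theta=\vartheta(\hat x)$ is almost surely the first rational maximizer of $M_n$. We bound the expectation of
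$$
T=\sum_iw_iu(S_i,\hat\theta)
$$
from below and from above.

### S5.2 A lower bound for $ET$

If $\hat\theta\in\mathcal B$, then $T_j(\hat\theta)\ge0$ for every $j$, by optimality. Otherwise $T=0$. By (S7), $\Pr(\hat\theta\in\mathcal B)\to1$.

Condition on $\mathcal F_v$, assume that $\Omega_v$ occurs, and fix $\theta\in\mathcal B$. Apply Lemma S1(b) to $\theta-\delta_{j-1}\iota$ and $\theta-\delta_j\iota$. It shows that at least $cm_j$ active patients have $\delta_{j-1}<\ell_\theta(S_i)\le\delta_j$. Their scores have coefficient $m_j^{-1/2}$ in $T_j(\theta)$ and do not appear in $T_1(\theta),\dots,T_{j-1}(\theta)$.

These scores are independent and bounded, with variances at least $c$. Condition on all the other scores. For a fixed $\epsilon>0$ and large $n$, the Berry–Esseen theorem gives
$$
\Pr\{|T_j(\theta)|\le\epsilon\mid\mathcal F_v,T_1(\theta),\dots,T_{j-1}(\theta)\}\le C(\epsilon+m_j^{-1/2})\le2C\epsilon .
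$$
The probability that at least half of the $|T_j(\theta)|$ are at most $\epsilon$ is therefore at most $2^J(2C\epsilon)^{J/2}$. Choose the constant $\epsilon$ small enough that this is at most $n^{-2q-1}$.

As linear forms in $w$, the statistics $T_1(\theta),\dots,T_J(\theta)$ are determined by which of $n(2J+1)$ affine functions of $\theta$ are positive. There are at most $\{n(2J+1)+1\}^q\le n^{2q}$ possibilities. Hence, with probability tending to one, $\sum_j|T_j(\theta)|\ge\epsilon J/2$ for all $\theta\in\mathcal B$ simultaneously. Since $T\ge0$, it follows that
$$
ET\ge c\log n . \tag{S10}
$$

### S5.3 An upper bound for $ET$

Let $\hat\theta^{(i)}$ be the first rational maximizer of $\sum_{j\ne i}w_jd^\theta(S_j)$. It is independent of $O_i$. For every fixed $\theta$, Assumption 3(b) gives
$$
nE\{w_1u(S_1,\theta)\}\le\gamma^{-1}\sum_jm_j^{-1/2}n_h\delta_j^2\le Cm_J^{3/2}/n_h\le C .
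$$
Therefore
$$
ET\le C+C\,E\sum_{i\in\mathcal A(v)}|u(S_i,\hat\theta)-u(S_i,\hat\theta^{(i)})| . \tag{S11}
$$
Since $|u|\le Cm_0^{-1/2}$, the complement of $\Omega_v$ contributes $o(1)$. Coordinates that are constant on $\mathcal X(v)$ contribute nothing. On $\Omega_v$, the remaining coordinates fall into two cases.

*Case 1: $\tau_i=0$.* Almost surely $k_{e_i}=1$, because otherwise $\tau_i$ is a nontrivial signed sum of the other scores. By Lemma S1(c) with $x=\hat x$, there are at most $C\log n$ such indices. Together they contribute at most $Cm_0^{-1/2}\log n=o(1)$.

*Case 2: $\tau_i\ne0$.* Replacing $w_i$ by zero leaves a unique optimal member of $\mathcal X(v)$, and this member belongs to $e_i$. Almost surely it equals $\hat x$ unless $\tau_i$ lies strictly between $0$ and $w_i$. When it does lie there, $f_i(\tau_i)\ge c$, and $\hat\theta$ and $\hat\theta^{(i)}$ are the images under $\vartheta$ of the two members of $e_i$. The map $\vartheta$ is $\mathcal F_v$-measurable. By (1), the conditional expectation of the contribution of this case is at most
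$$
C\sum_iE\Big\{f_i(\tau_i)\sum_{x\in e_i}|u(S_i,\vartheta(x))|\,\Big|\,\mathcal F_v\Big\}=C\sum_e|\mu_e|\sum_{x\in e}\sum_{i\in D_e}|u(S_i,\vartheta(x))| . \tag{S12}
$$

By Lemma S1(a), any set $D$ of $k$ active patients and any $\theta$ satisfy
$$
\sum_{i\in D}|u(S_i,\theta)|\le\sum_{j=1}^Jm_j^{-1/2}\min(k,Cm_j)\le C\min\big(k^{1/2},\ km_0^{-1/2},\ m_J^{1/2}\big).
$$
If $k\notin\mathcal K$, the right side is at most $Ck^{1/2}n_h^{-\varsigma/2}$. Hence (S12) is at most $C\Lambda_v(\mathcal K)+Cn_h^{-\varsigma/2}\Lambda_v$.

Combining this with (S9)–(S11) gives $c\log n\le C+CE\Lambda_v(\mathcal K)$. For large $n$, this is the required bound. ∎

## S6. Proof of Theorem 4.4: The exact order

Part (a) follows from Theorems 4.2 and 4.3. For part (b), it remains to show that $ER_n\ge cn_h^{1/3}$.

Suppose that a step function equals $\theta$ on a subinterval of $\mathcal I$ of length $l$. Pair each $v$ in the first half of the subinterval with $v+l/2$. By Assumption 4,
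$$
\|\theta-\theta_{0h}(v)\|+\|\theta-\theta_{0h}(v+l/2)\|\ge\gamma l/2 .
$$
The integrated error over the subinterval is thus at least $\gamma l^2/4$.

Apply this to the $R_n+1$ pieces of a selection of maximizers with the fewest discontinuities. The Cauchy–Schwarz inequality gives
$$
\frac{\gamma|\mathcal I|^2}{4(R_n+1)}\le\int_{\mathcal I}\ \sup_{\theta\in\hat\Theta(v)}\|\theta-\theta_{0h}(v)\|\,dv .
$$
By (S7), the right side has expectation at most $Cn_h^{-1/3}$. Jensen's inequality now gives $ER_n+1\ge cn_h^{1/3}$, which completes the proof. ∎
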